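# The Singular Values and Left Singular Vectors of a Thresholded Spectrogram Determine the Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Mason, Mhaskar and Guo (arXiv:2110.01670) classify radar signals using the singular values and left singular vectors of a thresholded, normalized decibel spectrogram. These features do not change when the time frames are shuffled, and the authors suggest that information may be lost for this reason. We ask what is lost. For continuous time and a Gaussian window, we prove that the full set of features determines every signal of finite energy up to a constant factor, a delay, and time reversal. The threshold is arbitrary and need not be known.

The proof rests on a rigidity theorem of independent interest. An arbitrarily short arc of one contour of a spectrogram determines the signal up to a constant factor, the only exceptions being the circular contours of shifted Hermite functions. Examples show that uniqueness from the features fails for the unthresholded power spectrogram and for compactly supported windows.

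## 1 Introduction

A micro-Doppler radar records a gesture as a time series, which is usually converted to a time-frequency image before classification. In [12], Mason, Mhaskar and Guo express this image in decibels, suppress the values below a threshold, and scale the result to $[0,1]$. They then compute a singular value decomposition (SVD) $U\Sigma V^T$, discard the temporal factor $V$, and build kernels from the leading parts of $U$ and $\Sigma$. In their experiments these features perform worse than principal components. They point to the loss of time ordering as a possible cause, and leave the analysis open [12, §5.1.4].

This suggests the following question.

> *Which signals have the same singular values and left singular vectors after this preprocessing?*

For an arbitrary image the loss is severe. Knowing $U$ and $\Sigma$ amounts to knowing the inner products between frequency rows, and these survive every measure preserving rearrangement of time. However, a rearranged spectrogram is usually not a spectrogram. The problem is therefore one of phase retrieval, in which the phases, the time labels, and everything below an unknown threshold are all missing.

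The contributions of this paper are the following.

- We answer the question for the Gaussian window. The only ambiguities are a constant factor, a delay, and time reversal. No assumption of genericity, smoothness or support is made on either signal.
- We determine all pairs of spectrograms whose contours have infinitely many common points.
- We deduce that on a compact class of signals, finitely many singular values and vectors suffice for any prescribed accuracy.
- We show that the first conclusion fails for the raw power spectrogram, although that image retains the values below the threshold.

Section 2 discusses earlier work, and Section 3 describes the model and the classical tools. The results are stated in Section 4, their limits are illustrated in Section 5, and the proofs are given in Section 6.

## 2 Related Works

The full Gaussian spectrogram determines the signal up to a unimodular constant; see the survey [8]. Much recent work asks how small the set of observations can be. Two lines meeting at an irrational multiple of $\pi$ suffice, by a theorem of Jaming [10], as do three suitably spaced parallel lines [18]. Lattices do not suffice [2], while certain uniformly discrete sets do [5]. In all these results each observed magnitude comes with its position in the time-frequency plane. In our problem no time coordinate is observed.

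Level sets of spectrograms were used by Ghosh, Lin and Sun [6] to detect and estimate Hermite signals in noise. Abreu and Dörfler [1] proved that a simply connected domain whose localization operator has a Hermite eigenfunction is a disc, and Ramos [16] develops this inverse problem further. Those results concern a whole domain, whereas Theorem 4.2 below concerns a piece of one contour of an arbitrary signal.

The closest predecessors of Theorem 4.2 are in function theory. Cartwright [4] described the meromorphic functions having modulus one on a given simple closed curve. Stephenson [17] generalized her theorem, and Orevkov and Pakovich [14] studied rational lemniscates with infinitely many common points. Without a weight, such a curve is shared by infinitely many essentially different functions. We show that the Gaussian weight removes this freedom.

We borrow from this literature the complexification of a level curve, as in [14]. The use of Cauchy integrals and their monodromy to exploit moment identities is familiar from the work of Pakovich, Roytvarf and Yomdin [15]. We have not found either of our two theorems in earlier work.

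## 3 Technical Background

### 3.1 Spectrograms and Entire Functions

A *signal* is a nonzero function $s\in L^2(\mathbb R)$. Its short-time Fourier transform with the Gaussian window is

$$
D(\omega,\tau)=\int_{\mathbb R}s(t+\tau)e^{-t^2/2}e^{-i\omega(t+\tau)}\,dt .
$$

Other window widths reduce to this one by dilation. We use the coordinate $z=x+iy=(\tau-i\omega)/\sqrt2$, so that $x$ represents time and $y$ frequency. The spectrogram is

$$
S(z)=|D(\omega,\tau)|^2=|F(z)|^2e^{-|z|^2},\qquad F(z)=\int_{\mathbb R}s(t)e^{-t^2/2+\sqrt2\,tz-z^2/2}\,dt. \tag{3.1}
$$

We use the following standard facts [7, Chapter 3].

- The Bargmann transform $F$ is entire, of order at most $2$, and determines $s$.
- The function $S$ is real analytic and tends to $0$ at infinity.
- Time-frequency shifts of $s$ translate $S$, and $\overline{s(-t)}$ has spectrogram $S(-x,y)$.
- The Hermite function of degree $n$ has $F(z)=Cz^n$.

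A *contour* is a set $\{S=\theta\}$ with $\theta>0$. It is compact, so by analyticity it meets each line in a finite set. For a meromorphic function $f$ we write $f^*(w)=\overline{f(\bar w)}$. A tilde marks the objects belonging to a second signal $\tilde s$.

### 3.2 Preprocessing and SVD Features

Let $0<\theta<\max S$ and $\beta\ge0$. We define the *normalized image* $X$ by

$$
u=\log\frac S\theta,\qquad \Omega=\{u>0\},\qquad \kappa=\frac1{\beta+\max u},\qquad
X=\begin{cases}\kappa(u+\beta)&\text{on }\Omega,\\ 0&\text{elsewhere.}\end{cases} \tag{3.2}
$$

Thus $X$ vanishes below the threshold, is an increasing affine function of the decibel level above it, and has maximum $1$. The choice $\beta=0$ is soft thresholding, and $\beta>0$ is hard thresholding. This is our continuous model of the normalized preprocessing in [12, §5.1.2]. By (3.1),

$$
\Delta u=-4\quad\text{wherever }S\ne0. \tag{3.3}
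$$

Since $X$ is bounded and has compact support, it has an SVD $X(x,y)=\sum_k\sigma_kU_k(y)V_k(x)$. The singular values and left singular vectors, up to the choice of bases in the singular subspaces, carry the same information as the *feature kernel*

$$
G(y,y')=\int_{\mathbb R}X(x,y)X(x,y')\,dx=\sum_k\sigma_k^2U_k(y)U_k(y'). \tag{3.4}
$$

The kernel $G$ is continuous by dominated convergence, because each horizontal line meets the contour in a finite set.

**Motivation.** *The error bounds in [12] depend on the minimal separation of the data in feature space. To apply them to SVD features, one must first know when that separation is positive.*

### 3.3 Two Results from Function Theory

Let $K$ be a nonconstant meromorphic function on $\mathbb C$, and $B$ an open disc on the Riemann sphere. A component of $K^{-1}(B)$ on which $K$ omits the center of $B$ is called a *direct tract*.

**Proposition 3.1 (Denjoy–Carleman–Ahlfors).** *If $K$ has order at most $2$, then it has at most four pairwise disjoint direct tracts.*

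The usual statement bounds the number of direct singularities of $K^{-1}$ by $\max(1,2\,\mathrm{ord}\,K)$. By Iversen's theorem each direct tract contains such a singularity. See [13, Chapter XI] and [3].

**Proposition 3.2.** *Let $Z\subset\mathbb C^2$ be a closed irreducible analytic curve on which the coordinate $z$ is not constant. Then $z(Z)$ is dense in $\mathbb C$.*

This follows from a theorem of Hartogs. The complement of $Z$ is connected and pseudoconvex, so $-\log\inf\{|w-w'|:(z,w')\in Z\}$ is plurisubharmonic there (cf. [9, §2.6]). If $z(Z)$ missed an open set, this function would equal $-\infty$ on an open set, and hence everywhere. Then $Z$ would consist of lines $z=\mathrm{const}$.

## 4 Theoretical Results

**Definition 4.1.** A *time isometry* is a map $T(x,y)=(c\pm x,y)$ with $c\in\mathbb R$. Two signals $s,\tilde s$ are *equivalent* if

$$
\tilde s(t)=\lambda s(t-t_0)\qquad\text{or}\qquad \tilde s(t)=\lambda\overline{s(t_0-t)}
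$$

for some $\lambda\in\mathbb C\setminus\{0\}$ and $t_0\in\mathbb R$. By (3.1), this holds exactly when $\tilde S$ is a constant multiple of $S\circ T$ for a time isometry $T$.

Our first theorem answers the question in the introduction.

**Theorem 4.1.** *Let $X,\tilde X$ be normalized images of signals $s,\tilde s$, formed with arbitrary and possibly different parameters $(\theta,\beta)$, $(\tilde\theta,\tilde\beta)$. Then $G=\tilde G$ if and only if $\tilde X=X\circ T$ for a time isometry $T$. In that case $s$ and $\tilde s$ are equivalent.*

**Remark 4.1.** The discarded right singular vectors are therefore determined by the retained data, up to a common translation and reflection. The theorem also covers thresholds chosen adaptively from the signal, as in [12]. ∎

The proof extracts one arc of a contour from $G$, and then uses the following theorem.

**Theorem 4.2.** *Let $s,\tilde s$ be signals and $\theta,\tilde\theta>0$. If the contours $\{S=\theta\}$ and $\{\tilde S=\tilde\theta\}$ have infinitely many common points, then one of the following holds.*

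*(a) The signal $\tilde s$ is a constant multiple of $s$.*

*(b) There are $a\in\mathbb C$, constants $C,\tilde C>0$, and distinct integers $n,\tilde n\ge0$ such that*

$$
S(z)=C|z-a|^{2n}e^{-|z-a|^2},\qquad \tilde S(z)=\tilde C|z-a|^{2\tilde n}e^{-|z-a|^2}. \tag{4.1}
$$

**Remark 4.2.** In case (b), the signals are multiples of Hermite functions subjected to the same time-frequency shift, and they share every circle centered at $a$.

Every ellipse is a contour of some Gaussian chirp. Hence a contour containing infinitely many points of a noncircular ellipse must belong to a Gaussian chirp. A contour containing infinitely many points of a circle must belong to a shifted Hermite function. ∎

In practice only finitely many singular vectors are kept. Let $G^{[r]}$ be the integral operator whose kernel consists of the first $r$ terms in (3.4), with ties broken arbitrarily. For signals of norm one, let $\operatorname{dist}(s,\tilde s)$ be the infimum of $\|s'-\tilde s\|_2$ over all $s'$ of norm one equivalent to $s$.

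**Corollary 4.1.** *Fix $\Lambda>0$ and $\beta\ge0$, and use the threshold $\theta=e^{-\Lambda}\max S$ for each signal. Let $\mathcal K$ be a compact subset of the unit sphere of $L^2(\mathbb R)$, and let $\epsilon>0$. There exist $r_0$ and $\delta>0$ such that, for $r\ge r_0$ and $s,\tilde s\in\mathcal K$,*

$$
\operatorname{dist}(s,\tilde s)\ge\epsilon\quad\Longrightarrow\quad\|G^{[r]}-\tilde G^{[r]}\|_{\mathrm{op}}\ge\delta .
$$

In particular, any finite collection of pairwise inequivalent signals has positive minimal separation in feature space once $r$ is large enough.

## 5 Examples

### 5.1 The Power Spectrogram

Theorem 4.1 fails if $X$ is replaced by $S$. For $0\le\phi\le\pi$, define $s_\phi$ through its Fourier transform,

$$
\hat s_\phi=\mathbf 1_{[-1,1]}+e^{i\phi}\mathbf 1_{[4,6]}.
$$

A signal equivalent to $s$ has Fourier transform $\lambda e^{-it_0\xi}\hat s(\xi)$ or $\lambda e^{-it_0\xi}\overline{\hat s(\xi)}$. Comparing values on $[-1,1]$ and then on $[4,6]$ shows that the $s_\phi$ are pairwise inequivalent.

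For fixed $\omega$, the function $\tau\mapsto e^{i\omega\tau}D(\omega,\tau)$ has its spectrum in the support of $\hat s_\phi$. Hence

$$
|D|^2=p_0+e^{i\phi}p_1+e^{-i\phi}\overline{p_1},
$$

where $p_0,p_1$ do not depend on $\phi$. The three terms have spectra in the disjoint intervals $[-2,2]$, $[3,7]$, $[-7,-3]$. By Parseval's identity, $\int|D(\omega,\tau)|^2|D(\omega',\tau)|^2d\tau$ does not depend on $\phi$.

So the power spectrograms of all the $s_\phi$ have the same SVD features, although their normalized images have different ones. The same relative phase ambiguity is known in optical pulse measurement [11].

### 5.2 Compactly Supported Windows

Replace the Gaussian by a continuous window of compact support. Let $s_0$ be a compactly supported signal, and put $s_L=s_0+s_0(\cdot-L)$. For large $L$, the image of $s_L$ consists of two disjoint translates of one image, so $G$ does not depend on $L$. These signals are pairwise inequivalent, since their supports have different diameters.

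## 6 Proofs

### 6.1 Common Contours

We assume the hypotheses of Theorem 4.2, and rescale the signals so that $\theta=\tilde\theta=1$. We suppose that $H=\tilde F/F$ is not constant. Our task is to prove (4.1).

Consider the analytic subset of $\mathbb C^2$ defined by

$$
F(z)F^*(w)=\tilde F(z)\tilde F^*(w)=e^{zw}. \tag{6.1}
$$

It is not all of $\mathbb C^2$, since $e^{zw}$ is not a product of a function of $z$ and a function of $w$. It contains $(z,\bar z)$ for every common point $z$ of the two contours, and these points form a bounded infinite set. Only finitely many irreducible components meet a compact set, so one component $Z$ contains infinitely many of these points.

Thus $Z$ is a curve on which neither coordinate is constant. Its image under $(z,w)\mapsto(\bar w,\bar z)$ is an irreducible curve meeting $Z$ in a nondiscrete set. Therefore

$$
(z,w)\in Z\iff(\bar w,\bar z)\in Z. \tag{6.2}
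$$

Let $K=1/H^*$, a meromorphic function of order at most $2$. From (6.1),

$$
F(z)\tilde F(z)\ne0\quad\text{and}\quad H(z)=K(w)\qquad\text{for }(z,w)\in Z. \tag{6.3}
$$

**Lemma 6.1.** *Each of $F$ and $\tilde F$ has at most four distinct zeros.*

*Proof.* By symmetry it is enough to consider $F$. Suppose that $\lambda_1,\dots,\lambda_5$ are distinct zeros.

*Step 1: each zero produces a direct tract.* Let $B_j$ be the spherical disc of a small common radius centered at $H(\lambda_j)$, and let $O_j$ be the component of $H^{-1}(B_j)$ containing $\lambda_j$. We choose the radius so that the following hold.

- Two discs with different centers are disjoint.
- The $O_j$ are pairwise disjoint, and $\lambda_j$ is the only zero of $F$ in $O_j$.
- In a conformal coordinate on $O_j$ centered at $\lambda_j$, the map $H:O_j\to B_j$ is the map $\xi\mapsto\xi^{d_j}$ of the unit disc $\mathbb D$.

By Proposition 3.2, there is $(z_j,w_j)\in Z$ with $z_j\in O_j$. Let $E_j$ be the component of $K^{-1}(B_j)$ containing $w_j$. The projection of $Z\cap(O_j\times E_j)$ to $E_j$ has open image, since $w$ is not constant on $Z$. The image is also closed in $E_j$, by (6.3) and the properness of $H:O_j\to B_j$. So the projection is onto.

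If $K(w)=H(\lambda_j)$ for some $w\in E_j$, it follows that $(\lambda_j,w)\in Z$, contrary to (6.3). Hence $E_j$ is a direct tract. The $E_j$ are pairwise equal or disjoint, so by Proposition 3.1 we may assume that $E_1=E_2$. Then $B_1=B_2$. We compose $H$ and $K$ with the same Möbius map so that this disc becomes $\mathbb D$ and its center becomes $0$.

*Step 2: two zeros with the same tract give a formula for $w$.* Let $d=d_1d_2$, and choose $w_0\in E_1$ with $K'(w_0)\ne0$. Near $w_0$ write $K(w)=e^{d\zeta}$, where $\zeta$ is a local coordinate with $\operatorname{Re}\zeta<0$.

For $j=1,2$, the curve $Z$ has a point in $(O_j\setminus\{\lambda_j\})\times\{w_0\}$. Near this point the set $\{H(z)=K(w)\}$ is a smooth graph over $w$, and so coincides with $Z$. Consequently there are holomorphic maps $\phi_j:\mathbb D\to O_j$ with $\phi_j(0)=\lambda_j$ and $H(\phi_j(\xi))=\xi^d$, such that $(\phi_j(e^\zeta),w)\in Z$ for $w$ near $w_0$.

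The function $F\circ\phi_j$ vanishes only at $0$. Therefore

$$
F(\phi_1(\xi))/F(\phi_2(\xi))=\xi^me^{\chi(\xi)},
$$

with $m\in\mathbb Z$ and $\chi$ holomorphic in $\mathbb D$. We divide the two equations $F(\phi_j(e^\zeta))F^*(w)=\exp(\phi_j(e^\zeta)w)$ and take logarithms. After adding a multiple of $2\pi i$ to $\chi$, we obtain

$$
w=W(\zeta):=\frac{m\zeta+\chi(e^\zeta)}{\phi_1(e^\zeta)-\phi_2(e^\zeta)} .
$$

The denominator does not vanish, since $O_1\cap O_2=\emptyset$. So $W$ is holomorphic in the left half plane, and the identity theorem gives

$$
(\phi_1(e^\zeta),W(\zeta))\in Z\qquad\text{whenever }\operatorname{Re}\zeta<0. \tag{6.4}
$$

If $m=0$, letting $\zeta\to-\infty$ produces a point of $Z$ with $z=\lambda_1$, contrary to (6.3). Thus $m\ne0$.

*Step 3: the curve is periodic.* The function $p(\zeta)=2\pi im/(\phi_1(e^\zeta)-\phi_2(e^\zeta))$ has no zeros, and $W(\zeta+2\pi in)=W(\zeta)+np(\zeta)$ for $n\in\mathbb Z$. By (6.3) and (6.4),

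$$
K\big(W(\zeta)+np(\zeta)\big)=e^{d\zeta},\qquad n\in\mathbb Z. \tag{6.5}
$$

Suppose that $p$ is not constant, and fix $\zeta_0$ in the left half plane. By Hurwitz's theorem, the functions

$$
p(\zeta)-p(\zeta_0)+\frac{W(\zeta)-W(\zeta_0)-p(\zeta_0)}n
$$

have zeros $\zeta_n\to\zeta_0$ as $n\to\infty$. We have $\zeta_n\ne\zeta_0$, because $p(\zeta_0)\neq0$. At these zeros,

$$
W(\zeta_n)+np(\zeta_n)=W(\zeta_0)+(n+1)p(\zeta_0).
$$

Now (6.5) gives $e^{d\zeta_n}=e^{d\zeta_0}$, which is impossible for large $n$.

So $p$ is a nonzero constant. By (6.4), the irreducible curves $Z$ and $Z+(0,p)$ share an arc, and hence coincide. By (6.2), also $Z+(\bar p,0)=Z$. Starting from a point $(z_0,\bar z_0)\in Z$, we conclude that $S(z_0+n\bar p)=1$ for all $n\in\mathbb Z$. This contradicts the decay of $S$. ∎

**Proof of Theorem 4.2.** By Lemma 6.1 and Hadamard's theorem, $F=Pe^Q$ and $\tilde F=\tilde Pe^{\tilde Q}$, where $P,\tilde P,Q,\tilde Q$ are polynomials and $\deg Q,\deg\tilde Q\le2$. The functions $f=F'/F$ and $h=H'/H\not\equiv0$ are rational.

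We first show that $Z$ is algebraic. Logarithmic differentiation of (6.1) gives, along $Z$,

$$
(f(z)-w)\,dz+(f^*(w)-z)\,dw=0,\qquad h(z)\,dz+h^*(w)\,dw=0. \tag{6.6}
$$

Hence the rational function

$$
J(z,w)=\frac{f(z)-w}{h(z)}-\frac{f^*(w)-z}{h^*(w)}
$$

vanishes at all points of $Z$ outside a discrete set. If $J\not\equiv0$, then $Z$ lies in an algebraic curve.

If $J\equiv0$, applying $\partial_z\partial_w$ shows that $(1/h)'$ is constant. Then either $h$ is constant, or $h(z)=m/(z-a)$ with $m$ a nonzero integer. The second equation in (6.6) confines $Z$ to a line in the first case, and to a curve $(z-a)(w-\bar a)=\mathrm{const}$ in the second. In all cases $Z$ is a component of an algebraic curve.

Put $q(z,w)=zw-Q(z)-Q^*(w)$. On the compact normalization of $Z$, both $q$ and $e^q=P(z)P^*(w)$ are meromorphic. So $q$ has no poles there, and is constant on $Z$.

Since $S(z)=|P(z)|^2e^{-q(z,\bar z)}$ tends to $0$, the real quadratic polynomial $q(z,\bar z)$ has positive definite leading part. Therefore the infinitely many points $z$ with $(z,\bar z)\in Z$ lie on an ellipse $\Gamma$, and $Z$ is the whole irreducible conic $\{q=\mathrm{const}\}$.

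The same reasoning applies to $\tilde F$ and gives the same ellipse. Thus the harmonic function $\operatorname{Re}(Q-\tilde Q)$ is constant on $\Gamma$, and $Q-\tilde Q$ is constant. As $H$ is not constant, $P\tilde P$ has a zero $a$.

By (6.3), the line $z=a$ does not meet $Z$. So the polynomial $w\mapsto q(a,w)$ omits a value, and is constant. This means that $Q(z)=\bar az+\mathrm{const}$. In particular, $Q$ determines $a$, so $P\tilde P$ has no other zero. Substitution in (3.1) gives (4.1), with $n\ne\tilde n$ because $H$ is not constant. ∎

### 6.2 Recovering an Arc from the Features

We now assume that $G=\tilde G$. The slice $\Omega_y=\{x:u(x,y)>0\}$ is nonempty exactly when $G(y,y)>0$. After applying the same frequency shift to both signals, we may therefore assume that

$$
\inf\{y:\Omega_y\ne\emptyset\}=\inf\{y:\tilde\Omega_y\ne\emptyset\}=0. \tag{6.7}
$$

In particular, $u\le0$ and $\tilde u\le0$ for $y\le0$. We first describe $G$ near the origin.

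**Lemma 6.2.** *There are an integer $N\ge1$ and finitely many pairs $(v_j,e_j)$, each called* outer *or* inner*, with at least one outer pair, having the following properties.*

*(i) Each $v_j$ equals $u\circ T_j$ for a time isometry $T_j$. Each $e_j$ is a convergent real power series in a variable $\eta$, with $e_j(0)=0$.*

*(ii) For small $\eta>0$, we have $e_j(\eta)>0$ and $v_j(e_j(\eta),\eta^N)=0$. At this point $\partial_xv_j$ is negative for outer pairs and positive for inner pairs.*

*(iii) Put $X_j=\kappa(v_j+\beta)$, $y=\eta^N$ and $y'=\eta'^N$. For every small $\eta_1>0$ and all $\eta<\eta'$ sufficiently close to $\eta_1$,*

$$
G(y,y')=\sum_{\text{outer}}\int_0^{e_j(\eta)}X_j(x,y)X_j(x,y')\,dx-\sum_{\text{inner}}\int_0^{e_j(\eta')}X_j(x,y)X_j(x,y')\,dx. \tag{6.8}
$$

*Proof.* The function $u(\cdot,0)$ has finitely many zeros $c$. By compactness, Weierstrass preparation and Puiseux's theorem, the real zeros of $u(\cdot,y)$ for small $y>0$ are given by finitely many convergent series in $\eta=y^{1/N}$, each tending to one of the points $c$. None of these series is constant, since the contour contains no vertical segment.

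So $\Omega_y$ is a union of finitely many intervals, whose endpoints have the form $c+\varepsilon e(\eta)$. Here $\varepsilon=\pm1$, $e(0)=0$, and $e$ is positive and increasing for small $\eta>0$. The two endpoints of an interval tend to the same $c$, since otherwise $u$ would vanish on a segment of the line $y=0$.

Along an endpoint curve $x=g(y)$, the derivative $u_x$ is a power series in $\eta$. Suppose that this series is zero. Then $u_y$ also vanishes along the curve, and differentiation gives $u_{yy}=g'^2u_{xx}$ there. By (3.3), $u_{xx}<0$. So $u$ is negative on both sides of the curve, which is impossible at an endpoint. Hence $u_x\ne0$ at all endpoints for small $y>0$, and the intervals have disjoint closures.

To each endpoint we attach the pair $(v,e)$ with $v(x,y)=u(c+\varepsilon x,y)$. This pair is outer if it comes from a right endpoint with $\varepsilon=1$ or a left endpoint with $\varepsilon=-1$. Otherwise it is inner. This proves (i) and (ii). If the right endpoint of an interval is inner, then the interval lies to the left of $c$, and its left endpoint is outer. By (6.7), there is therefore an outer pair.

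For $\eta<\eta'$ close to $\eta_1$, each interval of $\Omega_y$ meets only the corresponding interval of $\Omega_{y'}$. Outer endpoints move outwards as $y$ increases, and inner endpoints move inwards. Thus the intersection has its outer endpoints at level $y$ and its inner endpoints at level $y'$. Splitting each integral in (3.4) at $c$ gives (6.8). ∎

**Lemma 6.3.** *If $G=\tilde G$ and $S$ has a zero, then there is a time isometry $T$ such that $u\circ T$ and $\tilde u$ vanish on a common arc.*

*Proof.* We apply Lemma 6.2 to both signals, with a common $N$. From now on, $j$ ranges over the outer pairs of both signals. We put $\rho_j=1$ and $\kappa_j=\kappa$ for the first signal, and $\rho_j=-1$ and $\kappa_j=\tilde\kappa$ for the second.

The *conjugates* of a power series $g(\eta)$ are the series $g(\varpi\eta)$ with $\varpi^N=1$. We call a function of $\eta$ *invariant* if it is unchanged by these substitutions.

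*Step 1: moment identities.* By (3.1), there are entire functions $F_j$ with $F_j(0)\ne0$ such that, near the origin,

$$
v_j(x,y)=\log F_j(x+iy)+\log F_j^*(x-iy)-x^2-y^2. \tag{6.9}
$$

In particular, all the $X_j$ extend holomorphically to a bidisc $|x|,|y|<r$.

The right hand sides of (6.8) for the two signals are holomorphic in $(\eta,\eta')$ near the origin. They agree on a real open set, and hence identically. The inner sums are invariant in $\eta$. Therefore the difference of the outer sums is invariant as well. This difference equals

$$
\sum_j\sum_{k\ge0}\rho_jM_{j,k}(\eta)\frac{\partial_x^kX_j(0,y')}{k!},\qquad M_{j,k}(\eta)=\int_0^{e_j(\eta)}x^kX_j(x,\eta^N)\,dx .
$$

Let $m_{j,k,l}$ be the coefficient of $\eta^l$ in $M_{j,k}$. It vanishes when $k\ge l$. If $N$ does not divide $l$, we obtain the finite identity

$$
\sum_j\sum_{k<l}\rho_jm_{j,k,l}\frac{\partial_x^kX_j(0,y')}{k!}=0. \tag{6.10}
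$$

We differentiate (6.10) with respect to $y'$. With $f_j=F_j'/F_j$, equation (6.9) gives

$$
\partial_{y'}\partial_x^kv_j(0,y')=if_j^{(k)}(iy')-i(f_j^*)^{(k)}(-iy')+\text{a polynomial}.
$$

This is meromorphic in the whole $y'$ plane. Let $\nu_j(\zeta)$ be the order of vanishing of $F_j$ at $\zeta$. The principal part at $iy'=\zeta$ is the single term

$$
i\,k!\,\big[(-1)^k\nu_j(\zeta)+\nu_j(-\bar\zeta)\big](iy'-\zeta)^{-k-1}.
$$

Different values of $k$ thus give poles of different orders, which cannot cancel one another.

Fix an outer pair $j_0$ of the first signal. Since $S$ has a zero, we may choose a zero $\zeta$ of $F_{j_0}$. Put $n_j=\kappa_j(\nu_j(\zeta)+\nu_j(-\bar\zeta))$, so that all $n_j\ge0$ and $n_{j_0}>0$. Comparing principal parts shows that

$$
\sum_j\rho_jn_jM_{j,k}(\eta)\quad\text{is invariant for every even }k. \tag{6.11}
$$

*Step 2: separating the curves.* Take $\eta$ so small that all $|e_j(\eta)|<r/2$, and write $y=\eta^N$. For $r/2<|\xi|<r$, consider

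$$
\mathcal C(\xi,\eta)=\sum_j\rho_jn_j\int_0^{e_j(\eta)}X_j(x,y)\left(\frac1{\xi-x}+\frac1{\xi+x}\right)dx .
$$

The expansion of the bracket contains only even powers of $x$. So $\mathcal C$ is invariant, by (6.11). For a power series $g$, define

$$
A_g(x,y)=\sum_{j:\,e_j=g}\rho_jn_jX_j(x,y)-\sum_{j:\,e_j=-g}\rho_jn_jX_j(-x,y). \tag{6.12}
$$

Only finitely many $A_g$ are nonzero. Subtracting $X_j(\xi,y)$ and $X_j(-\xi,y)$ from the respective numerators in $\mathcal C$, we find that

$$
\mathcal C(\xi,\eta)=-\sum_gA_g(\xi,y)\log\left(1-\frac{g(\eta)}\xi\right)+\text{a function holomorphic in }|\xi|<r .
$$

For small $\eta>0$, the distinct series among the $\pm e_j$ and their conjugates take distinct nonzero values. We continue the identity $\mathcal C(\xi,\eta)=\mathcal C(\xi,\varpi\eta)$ in $\xi$ around one of these values. The coefficients of the corresponding logarithm on the two sides must agree. Hence

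$$
A_g=A_{g'}\qquad\text{whenever }g\text{ and }g'\text{ are conjugate}. \tag{6.13}
$$

*Step 3: one signal cannot satisfy (6.13) alone.* Let $e=e_{j_0}$, and let $\mathcal O$ be the set of its conjugates. Suppose that $\pm e_j\in\mathcal O$ for some pair $j$ of the second signal and some choice of sign. Substituting a suitable $\varpi\eta$ for $\eta$ in $v_j(e_j(\eta),\eta^N)\equiv0$ gives $v_j(\pm e(\eta),\eta^N)\equiv0$. Then $v_{j_0}(x,y)$ and $v_j(\pm x,y)$ vanish on a common arc, and the lemma follows.

We assume that there is no such $j$, and derive a contradiction. For $g\in\mathcal O$, only the first signal now contributes to (6.12). Since every $e_j$ is positive for small $\eta>0$, at most one of the two sums in (6.12) is nonempty. For $g=e$ it is the first sum. So (3.3) and $n_{j_0}>0$ show that $A=A_e$ satisfies $\Delta A<0$.

Let $g\in\mathcal O$. By (6.13), $A_g=A$. The second sum in (6.12), taken with its minus sign, has nonnegative Laplacian. So $A_g$ must be given by the first sum, and in particular $g$ is one of the $e_j$. By Lemma 6.2(ii), for all $g\in\mathcal O$ and small $\eta>0$,

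$$
g(\eta)>0,\qquad A(g(\eta),y)=A(0,0),\qquad \partial_xA(g(\eta),y)<0. \tag{6.14}
$$

The sum of the elements of $\mathcal O$ is invariant, and so is a power series in $y$ vanishing at $0$. Since its terms are positive, each of them is $O(y)$. Thus the Weierstrass polynomial

$$
\Pi(x,y)=\prod_{g\in\mathcal O}(x-g(\eta))
$$

vanishes to order $|\mathcal O|$ at the origin. By (6.14), it divides $A-A(0,0)$. The latter vanishes to order at most $2$, because $\Delta A\ne0$. Hence $|\mathcal O|\le2$.

If $|\mathcal O|=2$, then $A-A(0,0)$ is $\Pi$ times a function that is nonzero at the origin. So $\partial_xA$ has opposite signs on the two curves $x=g(\eta)$. This contradicts (6.14).

If $|\mathcal O|=1$, then $e$ is a real power series in $y$. The curve $x=e$ continues into $y<0$, and by analyticity $v_{j_0}=0$ and $\partial_xv_{j_0}\ne0$ on it for small $y<0$. So $v_{j_0}$ takes positive values in $y<0$. This contradicts (6.7). ∎

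**Proof of Theorem 4.1.** If $\tilde X=X\circ T$, then $G=\tilde G$ by (3.4). Conversely, assume that $G=\tilde G$ and that (6.7) holds. We first prove that

$$
\tilde u=u\circ T\quad\text{for some time isometry }T. \tag{6.15}
$$

*Case 1: one of the spectrograms has a zero.* By symmetry we may assume that $S$ does. By Lemma 6.3, we can apply Theorem 4.2 to $S\circ T$ and $\tilde S$. In alternative (a), $\tilde u-u\circ T$ is constant and vanishes on an arc, which gives (6.15).

We show that alternative (b) cannot occur. After applying time isometries, we may assume that (4.1) holds with $a=iR$ and $n\neq\tilde n$. By (6.7), both $\Omega$ and $\tilde\Omega$ are discs or annuli with center $iR$ and outer radius $R$. Their slices shrink to the point $x=0$ as $y\downarrow0$. So, for small fixed $y',y''>0$,

$$
\lim_{y\downarrow0}\frac{G(y,y')}{G(y,y'')}=\frac{X(0,y')}{X(0,y'')},
$$

and likewise for the second signal. Hence $X(0,\cdot)$ and $\tilde X(0,\cdot)$ are proportional on an interval. Up to a positive factor,

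$$
X(0,y')=2n\log(R-y')-(R-y')^2+\mathrm{const}.
$$

The functions $\log(R-y')$, $(R-y')^2$ and $1$ are linearly independent. So $n=\tilde n$, a contradiction.

*Case 2: neither spectrogram has a zero.* By Hadamard's theorem, $u$ is a quadratic polynomial tending to $-\infty$. We write

$$
1-\frac u{\max u}=\xi^2+\frac{(y-y_1)^2}{b^2},\qquad \xi=\frac{x-x_0-\gamma(y-y_1)}a,\qquad a,b>0.
$$

The support of $G(y,y)$ determines $y_1$ and $b$, and hence $\ell=\sqrt{1-(y-y_1)^2/b^2}$. Put $\rho=\kappa\max u\in(0,1]$. Then $X=1-\rho+\rho(\ell^2-\xi^2)$ for $|\xi|<\ell$, and $X=0$ otherwise. Therefore

$$
G(y,y)=a\left(2(1-\rho)^2\ell+\tfrac83\rho(1-\rho)\ell^3+\tfrac{16}{15}\rho^2\ell^5\right).
$$

This determines $\sqrt a(1-\rho)$ and $\sqrt a\rho$, and hence $a$ and $\rho$.

Each row $X(\cdot,y)$ is now a translate of a known even function, which is strictly decreasing on the positive half of its support. Choose $y\ne y'$ with $G(y,y')>0$. This number is the convolution of the two even functions, evaluated at $\gamma(y-y')$.

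Such a convolution is strictly decreasing in the absolute value of its argument as long as it is positive. To see this, write both functions as positive mixtures of indicators $\mathbf 1_{[-t,t]}$. The convolution $\mathbf 1_{[-t,t]}*\mathbf 1_{[-t',t']}$ is nonincreasing on $[0,\infty)$ and strictly decreasing on $(|t-t'|,t+t')$. Each positive interior point of the support of the convolution lies in this interval for a set of pairs $(t,t')$ of positive weight.

So $G$ determines $|\gamma|$, and hence the ellipse $\partial\Omega$ up to a time isometry. For a suitable $T$, the harmonic polynomial $\tilde u-u\circ T$ vanishes on an ellipse. This proves (6.15).

In both cases, (6.15) shows that the signals are equivalent. Finally, $X=1-\kappa(\max u-u)>0$ on $\Omega$. For fixed $u$, the quantity $\int G(y,y)\,dy=\|X\|_2^2$ is therefore strictly decreasing in $\kappa$. Hence $\tilde\kappa=\kappa$ and $\tilde X=X\circ T$. ∎

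**Proof of Corollary 4.1.** If $s_k\to s$ in $L^2$, then $S_k\to S$ uniformly. The corresponding images are bounded by $1$ and supported in a fixed compact set. They converge to $X$ off the contour, which has measure zero. So $s\mapsto X$ is continuous into $L^2(\mathbb R^2)$, and $s\mapsto G$ is continuous in the operator norm.

The pairs in $\mathcal K\times\mathcal K$ with $\operatorname{dist}(s,\tilde s)\ge\epsilon$ form a compact set of inequivalent pairs. By Theorem 4.1, there is $\delta>0$ such that $\|G-\tilde G\|_{\mathrm{op}}\ge3\delta$ on this set. Moreover,

$$
\|G-G^{[r]}\|_{\mathrm{op}}=\sigma_{r+1}^2\le\frac{\|X\|_2^2}{r+1}\le\delta
$$

for all large $r$, uniformly on $\mathcal K$. The triangle inequality completes the proof. ∎

## 7 Conclusions

In the continuous Gaussian model, the singular values and left singular vectors of the normalized image lose only the scale and global phase of the signal, the origin of time, and the direction of time. The edge created by thresholding leaves a trace in the inner products between frequency rows. This trace identifies an arc of a contour, and the arc identifies the signal, apart from the Hermite and Gaussian cases that we treated directly.

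These are uniqueness results. Their proofs use analytic continuation and give neither a stable algorithm nor explicit values of $r_0$ and $\delta$ in Corollary 4.1. We have not treated sampled spectrograms or the binary preprocessing of [12]. It also remains open whether a fixed number of singular vectors can determine every signal.
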